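# CONVEX INTEGRAL FUNCTIONALS ON SOBOLEV SPACES OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

The conjugate and the subdifferential of a proper convex integral functional $\int f(x,u(x))\,dx$ are determined on the Sobolev space $W^{m,p}(R^d;R^n)$, for every integer $m\ge1$ and $1<p<\infty$. The integrand may take the value $+\infty$. It is assumed only to be normal and to have a suitably integrable affine minorant; no interior point, upper growth bound or continuity in $x$ is required. Every distribution at which the conjugate is finite is shown to act on the effective domain as a function plus singular measures applied to the derivatives of order less than $m$. The conjugate is the corresponding sum of integrals. A companion theorem describes, by pointwise conditions on derivatives, the closed subsets of the same spaces that are stable under smooth partitions of unity.

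**1. Introduction.** Let $X=W^{m,p}(R^d;R^n)$, where $m\ge 1$ is an integer and $1<p<\infty$, and let $1/p+1/p'=1$. Write $C_b^\infty$ for the smooth real functions which are bounded together with each of their derivatives. A set $K\subset X$ is called *$C^\infty$-convex* if

$$\varphi_1u_1+\cdots+\varphi_ru_r\in K$$

whenever $u_i\in K$, $0\le\varphi_i\in C^\infty_b$ and $\sum\varphi_i=1$. Examples are $X$ itself, $W^{m,p}_0(\Omega;R^n)$ for any open set $\Omega$, and the sets defined by convex constraints $u(x)\in\Gamma(x)$, which may be imposed on thin sets as well. We study the functional

$$J(u)=\int_{R^d}f(x,u(x))\,dx\ \text{ if }u\in K,\qquad J(u)=+\infty\ \text{ if }u\notin K. \tag{1.1}$$

Throughout, $K$ is $C^\infty$-convex, and $f$ is a normal convex integrand on $R^d\times R^n$ satisfying

$$f(x,\xi)\ge\langle c(x),\xi\rangle-\beta(x)\quad\text{for some }c\in L^{p'},\ \beta\in L^1 . \tag{1.2}$$

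The effective domain $E=\{u\mid J(u)<+\infty\}$ is assumed nonempty. It is $C^\infty$-convex, by the convexity of $f(x,\cdot)$.

On a space of continuous functions the conjugate of an integral functional was found by Rockafellar [14, Theorems 5 and 6], under conditions of interiority, semicontinuity and local summability. At a measure $\mu$ it is the integral of $f^*$ evaluated at the density of $\mu$, plus the integral of the support function of $\operatorname{dom}f(x,\cdot)$ evaluated at the singular part of $\mu$. This formula is the reason why multipliers for state constraints can be described point by point. Its hypotheses were later weakened or removed by Bouchitté and Valadier [3] and by Perkkiö [12].

Variational problems, however, are usually posed in Sobolev spaces. If $mp>d$ and the constraints leave an interior point, one can pass through the continuous functions by the chain rule. What takes the place of Rockafellar's formula in general? Two difficulties arise. The elements of $X^*$ are distributions, and they have no Lebesgue decomposition. Moreover, for $m\ge2$ a constraint on the values of $u$ may induce constraints on its derivatives. On the line, for instance, $|u(x)|\le|x|$ forces $|u'(0)|\le1$.

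Our main result (Theorem 1) answers this question without further hypotheses. With $E$ we associate closed convex sets $D_k(x)$, $0\le k<m$, which are the ranges of the jets $j^ku(x)=(D^\alpha u(x))_{|\alpha|\le k}$ of its elements. Suppose, as one may after a translation, that $0\in E$. If $T\in X^*$ and $J^*(T)<+\infty$, then

$$\langle T,u\rangle=\int\langle a,u\rangle\,dx+\sum_{k=0}^{m-1}\int\langle\tau_k,j^ku\rangle\,d\nu_k\qquad\text{for all }u\in E, \tag{1.3}$$

where the $\nu_k$ are singular measures, and

$$J^*(T)=\int\bar f^*(x,a(x))\,dx+\sum_{k=0}^{m-1}\int\delta^*_{D_k(x)}(\tau_k(x))\,d\nu_k . \tag{1.4}$$

Here $\delta_C$ is the indicator of $C$, $\delta_C^*$ is its support function, and $\bar f(x,\cdot)=f(x,\cdot)+\delta_{D_0(x)}$. Formula (1.3) is asserted on $E$ only, which is all that enters into conjugates, subgradients and normal cones. One consequence is a multiplier rule which needs no constraint qualification (Corollary 1B). We do not treat integrands depending on derivatives of $u$, except for the finite terms of $p$-growth admitted in that corollary.

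We also prove that a closed $C^\infty$-convex set is determined by its sets $D_k(x)$ (Theorem 3). This is a Sobolev counterpart of the description of sets of continuous functions as sets of selections.

For $m=1$, conjugates and subdifferentials of integral functionals have been studied by Brézis [4], Grun-Rehomme [7] and Bouchitté [2], and normal cones to vector constraints by Wachsmuth [16]. Derivatives do not enter (1.3) in that case. For higher orders, Brézis and Browder [5] investigated the action of distributions which are already known to be functions or measures. Theorem 3 for $m=1$ is due to Dal Maso, Defranceschi and Vitali [6]; unilateral sets of higher order are treated by Vitali [15]. The linear models for Theorem 3 are Whitney's theorem on closed ideals of smooth functions [17] (see Hanin [8] for Sobolev algebras) and the spectral synthesis theorem of Hedberg and Wolff [9, 10].

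Two ideas are borrowed. The conjugate is expressed as a supremum of measures, as in [3]. The cutoff functions in §5 are built up by small contributions from many scales, as in Netrusov's proof of spectral synthesis ([11]; see [1, Chapter 10]). The proofs of both main theorems rest on one divergence criterion, Lemma 3.

**2. Jets and their ranges.** For $w\in X$ and $0<\ell\le1$ put

$$\Lambda_\ell w=\sum_{|\alpha|\le m}\ell^{|\alpha|-m}|D^\alpha w|,\qquad \Lambda w=\Lambda_1w,\qquad \|w\|=\|\Lambda w\|_p .$$

Let $M$ be the uncentered Hardy–Littlewood maximal operator over cubes. Constants $C$ depend only on $d,n,m,p$, unless the contrary is stated. Dyadic cubes are half-open, and $Q_j(x)$ is the one of side $\ell_j=2^{-j}$ containing $x$.

Let $L^p_+$ be the set of nonnegative, nonzero elements of $L^p$. For $h\ge0$ in $L^p$, let $h_Q$ be the mean of $h$ over the concentric cube $3Q$, and set

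$$G_kh(x)=\sum_{j\ge0}\ell_j^{\,m-k}\,h_{Q_j(x)},\qquad 0\le k<m .$$

A set is *$k$-negligible* if $G_kh=+\infty$ on it for some $h\in L^p_+$. These are exactly the sets of Bessel capacity $C_{m-k,p}$ zero [1, §2.3], but only the definition just given will be used. Such sets have Lebesgue measure zero, since $G_kh\le2Mh$. A countable union of them is again $k$-negligible, as one sees by adding small multiples of the corresponding functions $h$.

We denote by $\kappa_h(x)$ the largest $k\le m-1$ with $G_kh(x)<+\infty$, and put $\kappa_h(x)=-1$ if there is none. Enlarging $h$ can only decrease $\kappa_h$.

For any cube $Q$ of side $\ell$, let $P_Qw$ be the polynomial of degree less than $m$ such that $\int_QD^\alpha(w-P_Qw)=0$ for $|\alpha|<m$. The Poincaré inequality and its pointwise form give, for $|\alpha|\le m$,

$$\int_Q|D^\alpha(w-P_Qw)|\le C\ell^{m-|\alpha|}\int_Q\Lambda w, \tag{2.1}$$

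$$|D^\alpha(w-P_Qw)|\le C\ell^{m-|\alpha|}M\Lambda w\quad\text{a.e. in }Q. \tag{2.2}$$

Define the seminorm

$$N_Q(w)=\sum_{|\alpha|<m}\ell^{|\alpha|}\sup_Q|D^\alpha P_Qw| .$$

By the equivalence of norms on polynomials, $N_Q(w)$ is comparable to $\sum\ell^{|\alpha|}|D^\alpha P_Qw(x)|$ for any $x\in Q$. It is also at most $C\sum_{|\alpha|<m}\ell^{|\alpha|}|Q|^{-1}\int_Q|D^\alpha w|$.

If $\Lambda w\le h$ and $P_j=P_{Q_j(x)}w$, then (2.1) yields

$$|D^\alpha P_{j+1}(x)-D^\alpha P_j(x)|\le C\ell_j^{\,m-|\alpha|}h_{Q_j(x)} . \tag{2.3}$$

Hence the *jet*

$$j^kw(x)=\lim_{j\to\infty}\,(D^\alpha P_j(x))_{|\alpha|\le k}$$

exists wherever $G_k\Lambda w$ is finite. It is linear in $w$ and satisfies

$$|j^kw(x)|\le C\,G_k\Lambda w(x). \tag{2.4}$$

By (2.2) its components agree almost everywhere with the derivatives of $w$. We agree that $j^{-1}w=0$.

Now let $E\subset X$ be any nonempty convex set. Choose a dense sequence $(v_i)$ in $E$ which is closed under rational convex combinations. The *jet ranges* of $E$ are the closed convex sets

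$$D_k(x)=\operatorname{cl}\{j^kv_i(x)\mid i\ge1\},$$

defined outside the $k$-negligible set where some $G_k\Lambda v_i$ is infinite.

LEMMA 1. *If $u\in\operatorname{cl}E$, then $j^ku(x)\in D_k(x)$ outside a $k$-negligible set. In particular, up to such a set, $D_k$ does not depend on the sequence $(v_i)$.*

*Proof.* Choose terms $u_r$ of the sequence with $\sum\|u-u_r\|<+\infty$, and let $h=\sum\Lambda(u-u_r)$. By (2.4), $\sum_r|j^k(u-u_r)(x)|$ is finite wherever $G_kh(x)$ is finite. ∎

**3. Local estimates.** Fix $h\in L^p_+$. For a dyadic cube $Q$ of side $\ell\le1$, with dyadic parent $\hat Q$, put

$$H_Q=\sup\{h_{Q'}\mid Q'\supset Q,\ Q'\text{ dyadic}\},\qquad\Delta_Q=H_Q-H_{\hat Q}\ge0,$$

$$\rho_Q(w)=\frac{\Delta_Q}{\ell^{-m}N_Q(w)+H_Q}\in[0,1].$$

The supremum includes cubes $Q'$ of all sizes, so $H_Q$ is bounded away from zero when $Q$ stays in a bounded set. Sums over $Q$ will always run over dyadic cubes of side at most $1$. By telescoping,

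$$\sum_{Q\ni y}\Delta_Q\le Mh(y). \tag{3.1}$$

Given a Lebesgue null set $Z$, one can enlarge $h$ so that $H_{Q_j(x)}\to\infty$ for all $x\in Z$. It suffices to add the characteristic functions of open sets $O_i\supset Z$ with $|O_i|\le2^{-ip}$.

Let $\gamma=2m+d$, fix $b$ with $2b>\gamma+d+mp$, and define

$$\psi_{x,\ell}(y)=(1+|y-x|^2/\ell^2)^{-b}.$$

If $Q$ has center $x_Q$ and side $\ell$, let $\psi_Q=c_0\psi_{x_Q,\ell}$, where the constant $c_0$ is chosen so that $\psi_Q\ge2$ on $Q$. Let

$$\tilde\psi_Q(y)=(1+|y-x_Q|/\ell)^\gamma\,\psi_Q(y).$$

For $x\in Q$ the functions $\psi_{x,\ell}$ and $\psi_Q$ are comparable. Both satisfy

$$|D^\alpha\psi|\le C\ell^{-|\alpha|}\psi\quad(|\alpha|\le m),\qquad \Lambda(\psi w)\le C\psi\,\Lambda_\ell w . \tag{3.2}$$

LEMMA 2. *Let $\Lambda w\le h$, let $0\le g\in L^{p'}$, and let $U$ be open. Then*

$$\psi_Q\Lambda_\ell w\le C\,(\ell^{-m}N_Q(w)+H_Q)\,\tilde\psi_Q+C\psi_Q\,Mh\quad\text{a.e.}, \tag{3.3}$$

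$$\int g\,\tilde\psi_Q\le C\int_QMg, \tag{3.4}$$

$$\Big\|\sum_{Q\subset U}\Delta_Q\tilde\psi_Q\Big\|_p\le C\,\|1_UMh\|_p . \tag{3.5}$$

*Proof.* Given $y$, let $R=1+|y-x_Q|/\ell$, and let $Q'$ be the dyadic cube of side $\ell$ containing $y$. By (2.2), for almost every $y$,

$$\Lambda_\ell w(y)\le \ell^{-m}N_{Q'}(w)+CMh(y).$$

There is a dyadic cube $Q''\supset Q$ of side at most $CR\ell$ with $Q'\subset3Q''$. Let $P=P_{3Q''}w$. By (2.1) on $3Q''$, both $N_Q(w-P)$ and $N_{Q'}(w-P)$ are at most $CR^{m+d}\ell^mH_Q$. Also $N_{Q'}(P)\le CR^{m-1}N_Q(P)$. Hence

$$N_{Q'}(w)\le CR^\gamma(N_Q(w)+\ell^mH_Q),$$

and (3.3) follows.

Inequality (3.4) is obtained by summing over dyadic annuli around $Q$, since $2b-\gamma>d$. By (3.4) and (3.1), the integral of $g$ against the sum in (3.5) is at most $C\int_UMh\,Mg$. The maximal theorem in $L^{p'}$ now gives (3.5). ∎

The next lemma says that, where $H_Q$ is unbounded, the numbers $\rho_Q(w)$ can have a finite sum only if $w$ has a nonzero jet.

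LEMMA 3. *Let $\Lambda w\le h$, $x\in R^d$ and $\kappa=\kappa_h(x)$. If $H_{Q_j(x)}\to\infty$ and $j^\kappa w(x)=0$, then*

$$\sum_{j\ge0}\rho_{Q_j(x)}(w)=+\infty .$$

*Proof.* We use the subscript $j$ in place of $Q_j(x)$. Put

$$A_j=\sum_{|\alpha|\le\kappa}\ell_j^{|\alpha|}|D^\alpha P_j(x)|,\qquad B_j=\sum_{\kappa<|\alpha|<m}\ell_j^{|\alpha|}|D^\alpha P_j(x)|,$$

and let $S_j=A_j+B_j$ and $W_j=\ell_j^mH_j>0$. By (2.3),

$$A_{j+1}\ge2^{-\kappa}A_j-CW_j,\qquad B_{j+1}\le2^{-\kappa-1}B_j+CW_j, \tag{3.6}$$

$$S_{j+1}\ge2^{1-m}S_j-CW_j . \tag{3.7}$$

Suppose that the conclusion fails. Since $S_j$ is comparable to $N_{Q_j(x)}(w)$, the numbers $\varepsilon_j=\ell_j^m\Delta_j/(S_j+W_j)$ have a finite sum. By their definition,

$$W_{j+1}=2^{-m}W_j+\varepsilon_{j+1}(S_{j+1}+W_{j+1}). \tag{3.8}$$

We first show that the ratios $\omega_j=W_j/S_j$ are finite and summable from some index on. Choose $\delta>0$ so small that, by (3.7), $\omega_j\le\delta$ implies $S_{j+1}\ge\frac34\,2^{1-m}S_j$. If $\omega_j>\delta$ for all large $j$, then $\Delta_j/H_j\le(1+1/\delta)\varepsilon_j$ is summable. This would make $H_j$ bounded, contrary to hypothesis. So $\omega_j\le\delta$ for arbitrarily large $j$. For such $j$, (3.8) gives

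$$(1-\varepsilon_{j+1})\,\omega_{j+1}\le\tfrac23\omega_j+\varepsilon_{j+1}.$$

If $j$ is large, it follows that $\omega_{j+1}\le\frac34\omega_j+2\varepsilon_{j+1}\le\delta$. This inequality then persists, and it implies the summability of $\omega_j$.

Suppose that $A_j\ge B_j$ for some large $j$. Then $A_j>0$, so $\kappa\ge0$, and $W_j\le2\omega_jA_j$. By (3.6),

$$A_{j+1}\ge(2^{-\kappa}-2C\omega_j)A_j\ge(2^{-\kappa-1}+2C\omega_j)A_j\ge B_{j+1}.$$

The situation therefore persists, and $\ell_j^{-\kappa}A_j$ is bounded away from zero. On the other hand, (2.3) and $j^\kappa w(x)=0$ give

$$\ell_j^{-\kappa}A_j\le C\sum_{i\ge j}\ell_i^{\,m-\kappa}h_{Q_i(x)}\to0,$$

a contradiction.

Thus $A_j<B_j$ for all large $j$. In particular $\kappa<m-1$, and $B_{j+1}\le(2^{-\kappa-1}+2C\omega_j)B_j$. It follows that $\ell_j^{-\kappa-1}S_j$ is bounded. Consequently the terms

$$\ell_j^{\,m-\kappa-1}h_{Q_j(x)}\le\omega_j\,\ell_j^{-\kappa-1}S_j$$

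have a finite sum. This says that $G_{\kappa+1}h(x)<+\infty$, contrary to the definition of $\kappa$. ∎

Lemma 3 will be applied on sets of measure zero. Elsewhere ordinary differentiation suffices. Call $w$ *flat at $x$* if

$$\int_{B(x,r)}|D^\alpha w|^p=o\big(r^{d+(m-|\alpha|)p}\big)\quad\text{as }r\to0,\qquad|\alpha|\le m .$$

If $w\in X$ is flat at $x$, summation over dyadic annuli and the inequality $2b>d+mp$ give

$$\int\psi_{x,\ell}\,(\Lambda_\ell w)^p=o(\ell^d)\quad\text{as }\ell\to0. \tag{3.9}$$

LEMMA 4. *Let $w_0,\dots,w_r\in X$, $r\ge0$. Let $F$ be the set of points at which $w_1,\dots,w_r$ are linearly independent and $w_0$ lies in their span. For almost every $x\in F$ there are $\varphi_1,\dots,\varphi_r\in C_c^\infty$ such that $w_0-\sum\varphi_sw_s$ is flat at $x$ and $w_0(x)=\sum\varphi_s(x)w_s(x)$.*

*Proof.* Write $\mathbf w=(w_0,\dots,w_r)$. By the theorem of Calderón and Zygmund on $L^p$-differentiability [18, §3.4], applied to each derivative, $\mathbf w-\mathbf P$ is flat at $x$ for almost every $x$. Here $\mathbf P=(P_0,\dots,P_r)$ is the Taylor polynomial of degree $m$ of $\mathbf w$ at $x$. Take such an $x\in F$ which is also a point of density of $F$.

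For $\xi=(\xi_0,\dots,\xi_r)$ near $\mathbf w(x)$, let $\sum c_s(\xi)\xi_s$ be the orthogonal projection of $\xi_0$ on the span of the other vectors, and let $\Xi(\xi)=\xi_0-\sum c_s(\xi)\xi_s$. The functions $c_s$ and $\Xi$ are smooth.

Let $\eta>0$. For all small $t$, the points $y\in F\cap B(x,t)$ with $|\mathbf w(y)-\mathbf P(y)|\le\eta t^m$ fill at least half of the ball. At these points $\Xi(\mathbf w(y))=0$, so $|\Xi(\mathbf P(y))|\le C_x\eta t^m$. Since $\eta$ is arbitrary, all derivatives of order at most $m$ of the smooth function $\Xi\circ\mathbf P$ vanish at $x$. Take $\varphi_s=c_s\circ\mathbf P$ near $x$. Then

$$w_0-\sum\varphi_sw_s=\Xi\circ\mathbf P+(w_0-P_0)-\sum\varphi_s(w_s-P_s)$$

near $x$, and every term on the right is flat. ∎

**4. The formula for the conjugate.** Let $T\in X^*$ and $0\in E\subset X$. A *representation of $T$ on $E$* consists of a measurable function $a:R^d\to R^n$, finite nonnegative Borel measures $\nu_0,\dots,\nu_{m-1}$, and Borel functions $\tau_k$ with values in the space of $k$-jets, such that

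(a) the $\nu_k$ are singular with respect to Lebesgue measure and to each other;

(b) $\nu_k$ vanishes on $k$-negligible sets;

(c) formula (1.3) holds, with absolutely convergent integrals.

Condition (b) ensures that $j^ku$ and $D_k$ are defined $\nu_k$-almost everywhere. The functions $a$ and $\tau_k$ are not required to be locally summable.

Our assumptions on $J$ are preserved if the origin of $X$ is moved to a point of $E$. Thus the condition $0\in E$ below is only a normalization.

THEOREM 1. *Let $J$ be given by (1.1), where $K$ is $C^\infty$-convex and the normal convex integrand $f$ satisfies (1.2). Assume that $0$ belongs to the effective domain $E$. Let $D_k$ be the jet ranges of $E$, and let $\bar f(x,\cdot)=f(x,\cdot)+\delta_{D_0(x)}$. Then for every $T\in X^*$*

$$J^*(T)=\min\Big\{\int\bar f^*(x,a(x))\,dx+\sum_{k=0}^{m-1}\int\delta^*_{D_k(x)}(\tau_k(x))\,d\nu_k\Big\}. \tag{4.1}$$

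*The minimum is over all representations of $T$ on $E$, and it is $+\infty$ if there are none.*

The proof depends on a structure theorem for distributions. We say that *$Tw$ is a finite measure* if there is a finite signed Borel measure $\mu_w$ with

$$\langle T,\varphi w\rangle=\int\varphi\,d\mu_w,\qquad\varphi\in C_c^\infty .$$

By cutting off at infinity, this identity extends to $\varphi\in C^\infty_b$.

THEOREM 2. *Let $E\subset X$ be convex, with $0\in E$. Let $T\in X^*$ be such that $Tu$ is a finite measure for every $u\in E$. Then $T$ has a representation on $E$ for which*

$$\mu_u=\langle a,u\rangle\,dx+\sum_{k=0}^{m-1}\langle\tau_k,j^ku\rangle\,\nu_k,\qquad u\in E. \tag{4.2}$$

The main step is to show that linear relations among jets pass to the densities of these measures.

LEMMA 5. *Let $w_1,w_2,\dots\in X$, and suppose that $Tw_i$ is the finite measure $\beta_i\,dx+\sigma_i\,\nu$, where $\nu\ge0$ is finite and singular. Let $h\in L^p_+$ be such that each $\Lambda w_i$ is bounded by a multiple of $h$, and $H_{Q_j(x)}\to\infty$ for $\nu$-almost every $x$. Write $\kappa=\kappa_h$.*

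(i) *For $\nu$-almost every $x$, each finite real relation $\sum c_i\,j^{\kappa(x)}w_i(x)=0$ implies $\sum c_i\sigma_i(x)=0$.*

(ii) *For Lebesgue almost every $x$, each finite real relation $\sum c_iw_i(x)=0$ implies $\sum c_i\beta_i(x)=0$.*

*Proof.* Choose $0\le g\in L^{p'}$ with $|\langle T,w\rangle|\le\int g\,\Lambda w$ for all $w\in X$.

(i) For any finite signed measure $\mu$ we have

$$\lim_{\ell\to0}\ \int\psi_{x,\ell}\,d\mu\Big/\int\psi_{x,\ell}\,d\nu=\frac{d\mu}{d\nu}(x)\quad\text{for $\nu$-almost every }x. \tag{4.3}$$

Indeed, $\psi_{x,\ell}$ is a superposition of characteristic functions of balls centered at $x$, and the Besicovitch differentiation theorem applies to the small balls. The balls of radius greater than a fixed number contribute $O(\ell^{2b})$. This is negligible, because $\liminf\ell^{-d}\nu(B(x,\ell))>0$ for $\nu$-almost every $x$.

Next consider

$$\Sigma(x)=\sum_{Q\ni x}\frac{\Delta_Q}{\nu(Q)}\int_QMg .$$

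By (3.1), $\int\Sigma\,d\nu\le\int Mh\,Mg<+\infty$.

Fix a point $x$ at which $\Sigma(x)<+\infty$, $H_{Q_j(x)}\to\infty$, and (4.3) holds for all the $\mu_{w_i}$ and for the finite measure $g\,Mh\,dx$. We require the limits to be $\sigma_i(x)$ and $0$, respectively. These conditions hold $\nu$-almost everywhere, and they do not involve the coefficients $c_i$.

Let $w=\sum c_iw_i$ satisfy $j^{\kappa(x)}w(x)=0$. After scaling we may assume that $\Lambda w\le h$. Suppose that $\sigma=\sum c_i\sigma_i(x)\ne0$. Let $Q=Q_j(x)$, $\ell=\ell_j$ and $\psi=\psi_{x,\ell}$. By (4.3), (3.2), (3.3) and (3.4), as $j\to\infty$,

$$(|\sigma|+o(1))\int\psi\,d\nu=|\langle T,\psi w\rangle|\le C(\ell^{-m}N_Q(w)+H_Q)\int_QMg+C\int\psi\,g\,Mh\,dx .$$

The last term is $o(\int\psi\,d\nu)$, and $\nu(Q)\le C\int\psi\,d\nu$. Hence, for all large $j$,

$$\rho_Q(w)\le\frac{C}{|\sigma|}\,\frac{\Delta_Q}{\nu(Q)}\int_QMg .$$

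The right side is summable in $j$, since $\Sigma(x)<+\infty$. This contradicts Lemma 3.

(ii) For almost every $x$ the following hold: $M(g^{p'})(x)<+\infty$; the conclusion of Lemma 4 is valid for every finite tuple of the $w_i$ whose set $F$ contains $x$; and

$$\int\psi_{x,\ell}\,d\,|\mu_{w_i}-\beta_i(x)\,dy|=o(\ell^d)\quad\text{for all }i. \tag{4.4}$$

The last property is Lebesgue's differentiation theorem, applied as in (4.3).

At such an $x$ choose a basis $w_{i_1}(x),\dots,w_{i_r}(x)$ of the span of all the $w_i(x)$. For a given $i$, Lemma 4 provides functions $\varphi_s$ such that $w=w_i-\sum\varphi_sw_{i_s}$ is flat at $x$ and $w_i(x)=\sum\varphi_s(x)w_{i_s}(x)$. By (3.2), Hölder's inequality and (3.9),

$$|\langle T,\psi_{x,\ell}w\rangle|\le C\Big(\int\psi_{x,\ell}\,g^{p'}\Big)^{1/p'}\Big(\int\psi_{x,\ell}(\Lambda_\ell w)^p\Big)^{1/p}=o(\ell^d).$$

But $\mu_w=\mu_{w_i}-\sum\varphi_s\mu_{w_{i_s}}$, so (4.4) gives $\beta_i(x)=\sum\varphi_s(x)\beta_{i_s}(x)$. Thus the linear form taking $w_{i_s}(x)$ to $\beta_{i_s}(x)$ for each $s$ takes every $w_i(x)$ to $\beta_i(x)$. ∎

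*Proof of Theorem 2.* Let $(v_i)$ be the sequence defining the jet ranges of $E$. Choose a finite singular measure $\nu\ge0$ such that $\mu_{v_i}=\beta_i\,dx+\sigma_i\nu$ for all $i$.

Among the functions $h$ satisfying the hypotheses of Lemma 5 for $(v_i)$ and $\nu$, there is one minimizing $\int\kappa_h\,d\nu$. One obtains it by adding small positive multiples of the terms of a minimizing sequence. Let $\kappa=\kappa_h$. Then

$$\kappa_{h'}=\kappa\quad\nu\text{-a.e., whenever }h\le h'\in L^p_+ . \tag{4.5}$$

Let $\nu_k$ be the restriction of $\nu$ to $\{\kappa=k\}$. If $G_kh_0=+\infty$ on a set, then $\kappa_{h+h_0}<k$ there, and by (4.5) the set is $\nu_k$-null. So conditions (a) and (b) hold.

By Lemma 5(i), all the $\sigma_i$ vanish $\nu$-almost everywhere on $\{\kappa=-1\}$. Moreover, for $\nu_k$-almost every $x$ there is a unique vector $\tau_k(x)$ in the span of the $j^kv_i(x)$ such that

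$$\langle\tau_k(x),j^kv_i(x)\rangle=\sigma_i(x)\quad\text{for all }i.$$

In the same way Lemma 5(ii) gives $a(x)$ with $\langle a(x),v_i(x)\rangle=\beta_i(x)$. These functions are Borel, since they can be computed by Gram–Schmidt orthogonalization. Thus (4.2) holds for each $v_i$.

Now let $u\in E$ be arbitrary. Let $\nu'$ be the sum of $\nu$ and the total variation of the singular part $\mu_u^s$ of $\mu_u$. Choose $h'\ge h$ satisfying the hypotheses of Lemma 5 for $(u,v_1,v_2,\dots)$ and $\nu'$. By Lemma 1 we can also require, for each $k$, that $G_kh'=+\infty$ wherever the relation $j^ku(x)\in D_k(x)$ fails. Put $\kappa'=\kappa_{h'}$.

At every $x$, the jet $j^{\kappa'(x)}u(x)$ is then a finite linear combination $\sum c_i\,j^{\kappa'(x)}v_i(x)$, with coefficients depending on $x$. By Lemma 5(i),

$$\frac{d\mu_u^s}{d\nu'}(x)=\frac{d\nu}{d\nu'}(x)\sum c_i\sigma_i(x)\quad\text{for $\nu'$-almost every }x.$$

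Hence $\mu^s_u$ is absolutely continuous with respect to $\nu$. By (4.5) its density is $\langle\tau_k,j^ku\rangle$ on $\{\kappa=k\}$ and zero on $\{\kappa=-1\}$. Similarly, $u(x)$ lies almost everywhere in the span of the $v_i(x)$, and Lemma 5(ii) shows that the Lebesgue density of $\mu_u$ is $\langle a,u\rangle$. This proves (4.2). Taking total masses gives (1.3). ∎

*Proof of Theorem 1.* We note first that, for almost every $x$,

$$\bar f^*(x,\eta)=\sup_i\,\{\langle\eta,v_i(x)\rangle-f(x,v_i(x))\}\quad\text{for all }\eta\in R^n. \tag{4.6}$$

Indeed, the points $v_i(x)$ are dense in $D_0(x)$, and $f(x,\cdot)$ is finite at them. Thus $f(x,\cdot)$ is finite and continuous on the relative interior of $D_0(x)$. The supremum defining $\bar f^*$ may be restricted to this relative interior [13, Corollary 12.2.2], and (4.6) follows.

In particular, the integrands in (4.1) are measurable. They are bounded below by the summable function $-f(x,0)$ and by $0$, respectively, so the integrals are well defined.

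Consider any representation of $T$ and any $u\in E$. By Lemma 1 and (b), $u(x)\in D_0(x)$ almost everywhere and $j^ku(x)\in D_k(x)$ $\nu_k$-almost everywhere. So (1.3) shows that $\langle T,u\rangle-J(u)$ does not exceed the expression in braces in (4.1). This proves the inequality $\le$.

Conversely, suppose that $J^*(T)<+\infty$. If $u\in E$, $\varphi\in C^\infty_b$ and $0\le\varphi\le1$, then $\varphi u\in E$, and

$$\langle T,\varphi u\rangle\le J^*(T)+\int\big(|f(x,u)|+|f(x,0)|\big)\,dx .$$

Replacing $\varphi$ by $1-\varphi$, we also get a lower bound independent of $\varphi$. Therefore $Tu$ is a finite measure, and Theorem 2 provides a representation satisfying (4.2).

Let $\varphi_1,\dots,\varphi_r$ be a partition of unity in $C_b^\infty$. Then $v=\sum\varphi_iv_i$ belongs to $E$, and by convexity

$$J^*(T)\ge\langle T,v\rangle-J(v)\ge\sum_{i\le r}\Big(\int\varphi_i\,d\mu_{v_i}-\int\varphi_i\,f(x,v_i)\,dx\Big).$$

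The characteristic functions of a finite Borel partition can be approximated by smooth partitions of unity in the $L^1$ norm of any finite Borel measure. Using (4.2) and the mutual singularity in (a), we obtain

$$J^*(T)\ge\int\max_{i\le r}\{\langle a,v_i\rangle-f(x,v_i)\}\,dx+\sum_k\int\max_{i\le r}\,\langle\tau_k,j^kv_i\rangle\,d\nu_k .$$

Let $r\to\infty$. By monotone convergence and (4.6), this representation gives equality in (4.1). ∎

EXAMPLE. Derivatives of every order below $m$ are needed in (4.1), even for $K=X$. Let $d=n=1$ and $1\le k<m$, and let $f(x,\cdot)$ be the indicator of $[-|x|^k,|x|^k]$. For $\langle T,u\rangle=u^{(k)}(0)$ one has $J^*(T)=k!$.

Suppose that a representation with finite value in (4.1) involved only orders $i<k$. For these orders $D_i(0)=\{0\}$, while $D_i(x)=[-|x|^k,|x|^k]\times R^i$ for $x\neq0$. Away from the origin, $\tau_i$ could then act only on the values of $u$. The functions $|x|^k|a|$ and $|x|^k|\tau_i|$ would be summable. Take $u=x^k\chi(x/r)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ near $0$. The right side of (1.3) would tend to $0$ with $r$, whereas the left side is $k!$.

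**5. Sets of selections.** We now show that nothing is lost in passing from a closed $C^\infty$-convex set to its jet ranges.

THEOREM 3. *Let $K\subset X$ be nonempty, closed and $C^\infty$-convex, with jet ranges $D_k$. A function $u\in X$ belongs to $K$ if and only if, for $k=0,\dots,m-1$,*

$$j^ku(x)\in D_k(x)\quad\text{outside a $k$-negligible set.} \tag{5.1}$$

The plan is to match $u$ at each point by an element of $K$, and then to piece these elements together. The second step is provided by the following lemma.

LEMMA 6. *Let $Y\subset R^d$ be compact, let $Z$ be a Lebesgue null set, and let $h\in L^p_+$ satisfy $H_{Q_j(x)}\to\infty$ on $Z$. For each $x\in Y$ let $w_x\in X$ be given, such that*

(i) *if $x\notin Z$, then $w_x$ is flat at $x$;*

(ii) *if $x\in Z$, then $\Lambda w_x$ is bounded by a multiple of $h$, and $j^{\kappa_h(x)}w_x(x)=0$.*

*Then there are finitely many points $x_i\in Y$ and functions $0\le\varphi_i\in C^\infty_b$, with $\sum\varphi_i=1$ on $Y$, for which $\|\sum\varphi_iw_{x_i}\|$ is as small as we please.*

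*Proof.* Let $\varepsilon>0$. We form a countable family of triples $(Q,\rho,x)$, divided into classes $L=0,1,2,\dots$.

For each $x\in Y\setminus Z$, use (3.9) to choose a dyadic cube $Q\ni x$ of side $\ell\le1$ with

$$\int\psi_Q\,(\Lambda_\ell w_x)^p\le\varepsilon^p|Q| . \tag{5.2}$$

Keep only the maximal cubes chosen, each with one of the points for which it was chosen. These, with $\rho=1$, form class $0$. The cubes are disjoint and cover $Y\setminus Z$, and their total measure is bounded in terms of $Y$.

For $L\ge1$, let $Z_L=\{x\in Y\cap Z\mid\Lambda w_x\le Lh\}$. Let $U_L\supset Z_L$ be an open set within distance $1$ of $Y$; its measure will be taken small. For each dyadic $Q\subset U_L$ of side at most $1$ meeting $Z_L$, choose $x\in Q\cap Z_L$ so that $\rho=\rho_Q(w_x/L)$ is at least half of its supremum over such $x$. These triples form class $L$.

The sum of $\rho\psi_Q$ over all triples is at least $2$ on $Y\setminus Z$. By Lemma 3 it is infinite on $Y\cap Z$. Since $Y$ is compact, finitely many triples $(Q_i,\rho_i,x_i)$ already give a sum greater than $1$ on $Y$. Number them so that their sides $\ell(i)$ do not increase, and put

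$$S_0=0,\qquad S_i=\sum_{i'\le i}\rho_{i'}\psi_{Q_{i'}} .$$

Fix a smooth nondecreasing function $\Phi$ with $\Phi(0)=0$ and $\Phi=1$ on $[1,\infty)$, and define

$$\varphi_i=\Phi(S_i)-\Phi(S_{i-1})=\rho_i\psi_{Q_i}\int_0^1\Phi'(S_{i-1}+t\rho_i\psi_{Q_i})\,dt .$$

These functions are nonnegative, and their sum is $1$ on $Y$.

Because of the ordering, (3.2) gives

$$|D^\alpha(S_{i-1}+t\rho_i\psi_{Q_i})|\le C\ell(i)^{-|\alpha|}S_i .$$

Where $S_{i-1}<1$ we have $S_i\le1+c_0$, and elsewhere $\varphi_i$ vanishes with all its derivatives. Therefore

$$|D^\alpha\varphi_i|\le C\ell(i)^{-|\alpha|}\theta_i,\qquad\text{where }\theta_i=\rho_i\psi_{Q_i}1_{\{S_{i-1}<1\}},\quad\sum_i\theta_i\le1+c_0 .$$

It follows that

$$\Lambda\Big(\sum\varphi_iw_{x_i}\Big)\le C\sum\theta_i\,\Lambda_{\ell(i)}w_{x_i}. \tag{5.3}$$

By Hölder's inequality, the $p$th power of the part of (5.3) coming from class $0$ is at most $C\sum\psi_{Q_i}(\Lambda_{\ell(i)}w_{x_i})^p$, summed over that class. By (5.2), this part has $L^p$ norm at most $C_Y\varepsilon$.

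For class $L\ge1$, put $\Theta_L=\sum_{Q\subset U_L}\Delta_Q\tilde\psi_Q$. Let $\eta>0$ be a lower bound for $H_Q$ over the cubes within distance $1$ of $Y$, so that $\rho_i\le\Delta_{Q_i}/\eta$. Each cube occurs at most once in the class. By (3.3), applied to $w_{x_i}/L$, the contribution of the class to (5.3) is at most

$$CL\big(\Theta_L+Mh\cdot\min\{1+c_0,\ \Theta_L/\eta\}\big). \tag{5.4}$$

By (3.5), $\|\Theta_L\|_p\to0$ as $|U_L|\to0$. By dominated convergence the $L^p$ norm of (5.4) then tends to zero as well. The bound (5.4) does not depend on the finite subfamily selected. So we may choose $U_L$ at the outset to make its norm less than $2^{-L}\varepsilon$. Altogether $\|\sum\varphi_iw_{x_i}\|\le(C_Y+1)\varepsilon$. ∎

*Proof of Theorem 3.* Necessity is Lemma 1. Assume (5.1).

We begin by moving the jets into the relative interiors of their ranges. Choose $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\|v_i\|<+\infty$, and let $v_*=\sum\lambda_iv_i$. Since $K$ is closed, it suffices to show that

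$$u'=(1-t)u+tv_*\in K\qquad\text{for }0<t<1 .$$

Choose $h\in L^p_+$ with $h\ge\Lambda u+\sum\lambda_i\Lambda v_i$, such that for each $k$ one has $G_kh=+\infty$ on the exceptional set in (5.1).

Suppose that $0\le k\le\kappa_h(x)$. By (2.4), $j^kv_*(x)=\sum\lambda_i\,j^kv_i(x)$. A hyperplane supporting $D_k(x)$ at this point must contain every $j^kv_i(x)$, so the point lies in $\operatorname{ri}D_k(x)$. Hence, by [13, Theorems 6.1 and 6.3],

$$j^ku'(x)\in\operatorname{ri}D_k(x)\subset\operatorname{co}\{j^kv_i(x)\mid i\ge1\}. \tag{5.5}$$

By (5.5) with $k=0$, for almost every $x$ the vector $u'(x)$ is in the relative interior of a simplex with vertices $v_{i_0}(x),\dots,v_{i_r}(x)$. Apply Lemma 4 to the countably many tuples

$$(u'-v_{i_0},\ v_{i_1}-v_{i_0},\ \dots,\ v_{i_r}-v_{i_0}).$$

For all $x$ outside a null set $Z$, we obtain a function

$$v_x=v_{i_0}+\sum_{s=1}^r\varphi_s\,(v_{i_s}-v_{i_0})$$

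such that $u'-v_x$ is flat at $x$. The numbers $\varphi_s(x)$ are barycentric coordinates, so they are positive and their sum is less than $1$. After multiplying by a cutoff near $x$ we may assume that $\varphi_s\ge0$ and $\sum\varphi_s\le1$ everywhere. Then $v_x\in K$.

Enlarge $h$ so that $H_{Q_j(x)}\to\infty$ on $Z$. Relation (5.5) remains valid for $0\le k\le\kappa_h(x)$. For $x\in Z$ it gives a finite convex combination $v_x\in K$ of the $v_i$ with $j^{\kappa_h(x)}(u'-v_x)(x)=0$. If $\kappa_h(x)=-1$, take $v_x=v_1$. In either case $\Lambda(u'-v_x)$ is bounded by a multiple of $h$.

Let $\chi\in C_c^\infty$, $0\le\chi\le1$. Apply Lemma 6 with $Y=\operatorname{supp}\chi$ and $w_x=u'-v_x$. The function $\sum\chi\varphi_iv_{x_i}+(1-\chi)v_1$ belongs to $K$. It differs from $\chi u'+(1-\chi)v_1$ by $\chi\sum\varphi_iw_{x_i}$, whose norm can be made arbitrarily small. Hence $\chi u'+(1-\chi)v_1\in K$. Finally take $\chi=1$ near the origin, replace $\chi$ by $\chi(\cdot/R)$, and let $R\to\infty$. This gives $u'\in K$. ∎

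**6. Subgradients, multipliers and density.** In the first two corollaries $J$ is as in (1.1) and (1.2), and $D_k$ and $\bar f$ are formed from its effective domain $E$. It is no longer assumed that $0\in E$.

COROLLARY 1A. *Let $u\in E$ and $T\in X^*$. Then $T\in\partial J(u)$ if and only if $T$ has a representation on $E-u$ such that*

$$a(x)\in\partial\bar f(x,u(x))\quad\text{for almost every }x, \tag{6.1}$$

$$\tau_k(x)\text{ is normal to }D_k(x)\text{ at }j^ku(x)\quad\text{for $\nu_k$-almost every }x,\ \ 0\le k<m. \tag{6.2}$$

*Proof.* After a translation, $u=0$. Then $T\in\partial J(0)$ means that $J^*(T)+J(0)=0$. By Theorem 1, this holds exactly when, for some representation, the nonnegative functions $\bar f^*(x,a(x))+\bar f(x,0)$ and $\delta^*_{D_k(x)}(\tau_k(x))$ have zero integrals. These conditions are (6.1) and (6.2). ∎

For $f=0$, Corollary 1A describes the normal cones to an arbitrary $C^\infty$-convex subset of $X$.

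In the next statement $j^mu$ is the collection of all derivatives of order at most $m$, defined almost everywhere.

COROLLARY 1B. *Let $F(x,\zeta)$ be measurable in $x$ and convex in the $m$-jet $\zeta$, with $|F(x,\zeta)|\le\beta_0(x)+C_0|\zeta|^p$ for some $\beta_0\in L^1$ and some constant $C_0$. A function $u\in E$ minimizes*

$$\int F(x,j^mv(x))\,dx+J(v),\qquad v\in X,$$

*if and only if there exist $g\in L^{p'}$, with $g(x)\in\partial F(x,j^mu(x))$ almost everywhere, and $a,\tau_k,\nu_k$ satisfying* (a), (b), (6.1) *and* (6.2), *such that*

$$\int\langle g,j^m(v-u)\rangle\,dx+\int\langle a,v-u\rangle\,dx+\sum_{k=0}^{m-1}\int\langle\tau_k,j^k(v-u)\rangle\,d\nu_k=0$$

*for all $v\in E$, the integrals being absolutely convergent.*

*Proof.* The integral functional defined by $F$ is finite and continuous on $L^p$. By [14, (1.12) and Corollary 3A], the subgradients at $u$ of its composition with $j^m$ are the functionals $w\mapsto\int\langle g,j^mw\rangle\,dx$, with $g$ as stated. By the Moreau–Rockafellar sum rule, $u$ is a minimizer if and only if the negative of one of these belongs to $\partial J(u)$. Now apply Corollary 1A. ∎

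We close with an application of Theorem 3 to multifunctions of the kind considered in [14, Lemma 2]. Pointwise values of $u\in X$ are understood as $j^0u$.

COROLLARY 3A. *For each $x$ let $\Gamma(x)\subset R^n$ be a closed convex set with nonempty interior, and suppose that $\{(x,\xi)\mid\xi\in\operatorname{int}\Gamma(x)\}$ is open. Assume that $\Gamma$ has a $C^\infty$ selection $u_0\in X$. Then the closure in $X$ of the set of such selections consists of all $u\in X$ with $u(x)\in\Gamma(x)$ outside a $0$-negligible set.*

*Proof.* The closure $K$ is $C^\infty$-convex, and its elements have the stated property by Lemma 1.

Conversely, let $P$ be a polynomial with rational coefficients, and let $B$ be a rational ball such that $P(y)\in\Gamma(y)$ on $2B$. Let $\chi_B$ be a smooth cutoff equal to $1$ on $B$ and supported in $2B$. Then $\chi_BP+(1-\chi_B)u_0\in K$. Include these countably many functions in the sequence $(v_i)$. By the openness assumption, $D_k(x)$ then contains every $k$-jet whose value component lies in $\Gamma(x)$. A $0$-negligible set is $k$-negligible for every $k$, so each $u$ with the stated property satisfies (5.1). ∎

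REMARK. For $K=W_0^{m,p}(\Omega;R^n)$, the range $D_k(x)$ is the whole jet space if $x\in\Omega$ and is $\{0\}$ otherwise. Theorem 3 then reduces to the spectral synthesis theorem of Hedberg and Wolff, which was not used in the proof.
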